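\documentclass[leqno]{siamltex}
\usepackage{amsmath,amsfonts,mathrsfs}

\newtheorem{assumption}{Assumption}[section]
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\X}{\mathbf X}
\newcommand{\Cw}{\mathscr C_w}
\newcommand{\oL}{\overline\Lambda}

\title{How Sharp Are the Lyapunov and Doeblin Conditions for Risk Maps?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Stannat and Obermayer control the average risk of a possibly nonconvex risk map by two hypotheses: a Lyapunov inequality for a coherent majorant, the sub-upper module, and a Doeblin condition with a nonlinear minorant. We prove converses for the first and refute the converse for the second. Consider irreducible, locally finite risk maps on a countable space that are homogeneous, convex or concave, and transition costs with $w$-bounded one-stage risk. In this class, geometric drift of the module is necessary and sufficient for every total risk to stay within $w$-bounded distance of a linear function of time. Foster's criterion for the module decides whether the average risk of a Baire-generic cost converges or oscillates. For uniformly monotone law-invariant risk measures, even with bounded state costs, no homogeneous law-invariant risk measure that is somewhere smaller can replace the module. For a queue with an inverse-S probability weighting, the average risk converges for all bounded costs exactly when the arrival probability is at most $1/5$, although the chain and the risk map have Lyapunov functions whenever it is below $1/2$. Finally, we construct a coherent risk map on six states that is a strict span contraction, while no iterate and no mixture of iterates satisfies the two hypotheses.
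\end{abstract}

\section{Introduction}

\emph{Risk maps} (see e.g.~\cite{Rus,SSO}) take the place of the conditional expectation in a Markov control process. Iterating $v\mapsto c+\cR(v)$ from $v=0$ gives the $T$-stage total risk $J_T$, whose growth rate is the \emph{average risk}. In order to cover models from behavioral economics such as \cite{TK}, Shen, Stannat and Obermayer \cite{SSO} do not require $\cR$ to be convex. They show that $J_T/T$ converges under two conditions modeled on Harris' theorem \cite{HM}. One is a Doeblin condition in which the minorizing measure may be nonlinear. The other is a Lyapunov inequality for the \emph{sub-upper module}
\begin{equation}\label{eq:S}
 \cS_x(v):=\sup_{u,\ \lambda>0}\frac{\cR_x(u+\lambda v)-\cR_x(u)}{\lambda},
\end{equation}
which can be much larger than $\cR_x(v)$.

For Markov chains, drift and minorization are also necessary for the corresponding forms of ergodicity \cite{MT,HM}. For general risk maps, the later work known to us gives sufficient conditions. In \cite{SOS}, a two-sided drift condition on $\cR$ itself is used to bound the iterates, but a Lyapunov function for a dominating map is still needed for convergence. Wang and Delage \cite{WD} base their algorithms on the nonlinear Doeblin condition. Zhao and Zhao \cite{ZZ} replace it, for sublinear semigroups, by a local contraction of oscillations. They separate the two conditions by a linear example, in which the difference disappears after two steps. It is thus natural to ask whether the module is an artifact of the proof, and whether contraction implies minorization for some iterate, as it does for finite chains.

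We answer both questions in the negative. More precisely, we prove the following.

(i) Let $\cR$ be an irreducible, locally finite risk map on a countable space, homogeneous, convex or concave at each state. Allow costs that depend on the transition, as in \cite{CR}, and bound only their one-stage risk by a weight $w$. Then $J_T-T\rho$ is $w$-bounded for every such cost and a suitable $\rho$ if and only if $\cS$ has a geometric Lyapunov function comparable to $w$ (Theorem~\ref{th:geo}). For $w\equiv1$, the ratio $J_T/T$ converges for a generic cost if $\cS$ satisfies Foster's criterion. Otherwise it generically oscillates between the extreme values $-1$ and $1$ (Theorem~\ref{th:foster}).

(ii) The module is also needed for bounded costs that depend on the state only. For an arbitrary law-invariant risk measure and a queue whose bounded integer increment has positive module, we construct such a cost with divergent $J_T/T$ (Theorem~\ref{th:queue}). Hence, for uniformly monotone law-invariant risk measures, every homogeneous law-invariant substitute for the module in the theorem of \cite{SSO} must dominate it (Corollary~\ref{cor:least}).

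(iii) There is a coherent risk map on six states that contracts the span seminorm by the factor $3/4$, although no mixture of its iterates satisfies the conditions of \cite{SSO} (Theorem~\ref{th:six}).

We work without control. Since a chain is a control process with one action, the negative results also limit what can be proved for controlled models.

Section~\ref{sec:pre} recalls the framework and provides a fixed point lemma. Results (i), (ii) and (iii) are proved in Sections~\ref{sec:count}, \ref{sec:queue} and~\ref{sec:doeb}. In Section~\ref{sec:ex} we compute the exact threshold for a queue under probability weighting.

\section{Preliminaries}\label{sec:pre}

We mostly use the notation of \cite{SSO}. For a weight $w:\X\to[1,\infty)$ on a Borel space $\X$, let $\mathscr B_w$ be the space of measurable functions with $\|v\|_w:=\sup|v|/w<\infty$.

\subsection{Risk Maps and Their Modules}
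A \emph{risk measure} is a monotone real functional $\nu$ with $\nu(0)=0$ and $\nu(v+a)=\nu(v)+a$ for constants $a$. It is \emph{homogeneous} if $\nu(\lambda v)=\lambda\nu(v)$ for $\lambda\ge0$, and \emph{coherent} if it is also convex. Every risk measure is $1$-Lipschitz for the supremum norm. A \emph{risk map} $\cR$ assigns a risk measure $\cR_x$ to each state $x$. Its submodule
\[
 \cR^\sharp_x(v):=\sup_u\{\cR_x(u+v)-\cR_x(u)\}
\]
is subadditive. The sub-upper module $\cS$ of \eqref{eq:S}, written $\overline{\cR^\sharp}$ in \cite{SSO}, is coherent and satisfies
\[
 -\cS(u-v)\le\cR(v)-\cR(u)\le\cS(v-u);
\]
see \cite[Section~3.1]{SSO}.

\begin{assumption}[{\cite[Assumption 3.1]{SSO}}]\label{as:SSO}
There are a measurable $W\ge0$, a risk measure $\nu$ and constants $K\ge0$, $\gamma,\alpha\in(0,1)$, $R>2K/(1-\gamma)$ such that
\begin{align}
 \cS(W)&\le\gamma W+K,\label{eq:L}\\
 \cR_x(v)-\cR_x(u)&\ge\alpha\,(\nu(v)-\nu(u))
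 \quad\text{if }W(x)\le R\text{ and }v\ge u\text{ in }\mathscr B_{1+W}.\label{eq:D}
\end{align}
\end{assumption}

Let this assumption hold, and let $w=1+W$ and $c\in\mathscr B_w$. By \cite[Section~3.3]{SSO}, the Poisson equation $c+\cR(h)=\rho+h$ has a solution in $\mathbb R\times\mathscr B_w$, the constant $\rho$ is unique, and
\begin{equation}\label{eq:lin}
 \sup_{T\ge0}\|J_T-T\rho\|_w<\infty .
\end{equation}

\subsection{Poisson Equation}
Let $\cF$ be an operator that commutes with the addition of constants and satisfies $\cF(v)-\cF(u)\le\cS(v-u)$ for a coherent risk map $\cS$. If $\cF(h)=\rho+h$, then induction gives
\begin{equation}\label{eq:comp}
 |\cF^T(0)-T\rho-h|\le\cS^T(|h|).
\end{equation}
The next lemma provides solutions without using a contraction.

\begin{lemma}\label{lm:fix}
Let $\X$ be countable and $o\in\X$. Let $\cF:\mathbb R^\X\to\mathbb R^\X$ be monotone and continuous in the product topology. Suppose that $W\ge0$, $W(o)=0$, and that for all $\lambda\ge1$,
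\[
 \cF(\lambda W)\vee\bigl(-\cF(-\lambda W)\bigr)\le\lambda W-(\lambda-1)\quad\text{on }\X\setminus\{o\}.
\]
If $K\ge|\cF(\pm W)(o)|$, then $\cF(h)=\rho+h$ has a solution with $|h|\le(1+K)W$.
\end{lemma}

\begin{proof}
Consider the compact convex set of pairs $(\rho,h)$ with $|\rho|\le K$ and $|h|\le(1+K)W$. Send $(\rho,h)$ to $(\rho',h')$, where $\rho'$ is the projection of $\cF(h)(o)$ onto $[-K,K]$ and $h'(x)$ is the projection of $\cF(h)(x)-\rho$ onto
\[
 I_\rho(x):=[-(1+\rho^+)W(x),\ (1+\rho^-)W(x)].
\]
By the Schauder--Tychonoff theorem there is a fixed point. It has $h(x)\in I_\rho(x)$ for all $x$, so $h(o)=0$. For $x\ne o$, the hypothesis with $\lambda=1+\rho^\pm$ shows that $\cF(h)(x)-\rho\in I_\rho(x)$. Hence this number equals $h(x)$. If $\cF(h)(o)>K$, then $\rho=K$ and $h\le W$, which contradicts $\cF(W)(o)\le K$. The case $\cF(h)(o)<-K$ is excluded in the same way. Thus $\cF(h)(o)=\rho$.
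\end{proof}

\section{Risk Maps on Countable Spaces}\label{sec:count}

Throughout this section $\X$ is countably infinite, $o\in\X$ and $w\ge1$ are fixed, and the following assumption holds.

\begin{assumption}\label{as:count}
(a) (Local finiteness) Each $\cR_x(v)$ depends only on the values of $v$ on a finite set $N(x)$.

(b) Each $\cR_x$ is homogeneous, convex or concave.

(c) (Irreducibility) Write $x\to y$ if there is $\epsilon_{xy}>0$ such that $\cR_x(v)-\cR_x(u)\ge\epsilon_{xy}(v(y)-u(y))$ for all $v\ge u$. This directed graph is strongly connected.
\end{assumption}

By (a), $\cR$ and $\cS$ act on all of $\mathbb R^\X$. If $x\to y$ and $v\ge0$, then
\begin{equation}\label{eq:arrow}
 \cS_x(v)\ge-\cS_x(-v)\ge\epsilon_{xy}v(y).
\end{equation}

\subsection{Costs and Drift Conditions}
A \emph{transition cost} is a family $c=(c_x)$ with $c_x\in\mathbb R^{N(x)}$. We put
\[
 \cF_c(v)(x):=\cR_x(c_x+v),\qquad J_T:=\cF_c^T(0).
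\]
Constant vectors $c_x$ give the state costs of \cite{SSO}. We consider the costs whose one-stage risk is bounded by $w$,
\[
 \Cw:=\{c:\ |\cR_x(c_x)|\le w(x)\text{ for all }x\}.
\]
The individual values $c_x(y)$ are not restricted. With the product topology $\Cw$ is a Polish space, on which each $J_T(x)$ is continuous. A property is \emph{generic} if it holds on a countable intersection of dense open subsets of $\Cw$.

For $\sigma=\pm1$ let $\cF_c^\sigma(v):=\sigma\cF_c(\sigma v)$. This operator is monotone and commutes with constants, and its $T$th iterate maps $0$ to $\sigma J_T$. For $c\in\Cw$,
\begin{equation}\label{eq:range}
 -w-\cS(-v)\le\cF_c^\sigma(v)\le w+\cS(v).
\end{equation}
The upper bound is almost attained.

\begin{lemma}\label{lm:real}
We have $\cS=\cR^\sharp$. For all $x$, $v$, $\sigma$ and $\eta>0$ there is $c_x$ with $|\cR_x(c_x)|=w(x)$ and $\cF_c^\sigma(v)(x)\ge w(x)+\cS_x(v)-\eta$.
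\end{lemma}

\begin{proof}
The first claim says that $\cR^\sharp_x(\lambda v)/\lambda$ is constant in $\lambda>0$. This is clear for homogeneous $\cR_x$. For convex $\cR_x$ the quotient is nondecreasing, and by subadditivity it does not increase when $\lambda$ is doubled. For concave $\cR_x$, the convex map $v\mapsto-\cR_x(-v)$ has the same submodule.

Now choose $u$ with $\cR_x(u+v)-\cR_x(u)\ge\cS_x(v)-\eta$. Take $c_x=u-\cR_x(u)+w(x)$ if $\sigma=1$, and $c_x=u+v-\cR_x(u+v)-w(x)$ if $\sigma=-1$.
\end{proof}

Consider the drift condition
\begin{equation}\label{eq:foster}
 w+\cS(W)\le W\ \text{ outside a finite set, for some }W:\X\to[0,\infty).
\end{equation}
For $w\equiv1$ this is Foster's criterion for $\cS$.

Fix finite sets $G_n\uparrow\X$. For a finite set $F\ne\emptyset$, let $V_{F,n}$ be the $n$th iterate, started at $0$, of $v\mapsto\mathbf 1_{G_n\setminus F}\,(w+\cS(v))$. It vanishes outside $G_n\setminus F$. By monotonicity it increases with $n$ to a limit $W_F$ with values in $[0,\infty]$, and
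\begin{equation}\label{eq:V}
 V_{F,n}\le w+\cS(V_{F,n})\ \text{ on }\X,\qquad
 w+\cS(V_{F,n})\le V_{F,n+1}\ \text{ on }G_{n+1}\setminus F .
\end{equation}
If $W_F$ is finite everywhere, it follows that $w+\cS(W_F)=W_F$ outside $F$. Every $W\ge0$ with $w+\cS(W)\le W$ outside $F$ dominates $W_F$. We write $W_o:=W_{\{o\}}$.

\begin{lemma}\label{lm:psi}
For every finite set $F$ and state $z$ there is $\psi:\X\to[0,1]$, positive on $F$, with $\cS(-\psi)\le-2\psi$ on $\X\setminus\{z\}$.
\end{lemma}

\begin{proof}
Let $d(x)$ be the graph distance from $x$ to $z$. Choose a shortest path to $z$ from each point of $F$, and let $G$ be the finite set of their vertices. Let $\epsilon\in(0,1]$ be a lower bound for $\epsilon_{xy}$ along these paths. By \eqref{eq:arrow}, $\psi:=(\epsilon/2)^d\,\mathbf 1_G$ has the required property.
\end{proof}

\begin{lemma}\label{lm:Wo}
Let $W$ satisfy \eqref{eq:foster}. Then $W_o\le W+M$ for a constant $M$. With $K:=w(o)+\cS_o(W_o)$ we have
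\begin{equation}\label{eq:Wo}
 w+\cS(W_o)=W_o+K\mathbf 1_{\{o\}},
\end{equation}
and for each $c\in\Cw$ the equation $\cF_c(h)=\rho+h$ has a solution with $|h|\le(1+K)W_o$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:psi} to the exceptional set in \eqref{eq:foster} and $z=o$. Outside $o$, the function $W':=W+M(1-\psi)$ satisfies $\cS(W')-W'\le\cS(W)-W-M\psi$. For large $M$ the right side is at most $-w$, so $W_o\le W'$. This gives \eqref{eq:Wo}. By \eqref{eq:range}, $\cF^\sigma_c(\lambda W_o)\le\lambda W_o-(\lambda-1)w$ outside $o$, and $|\cF_c(\pm W_o)(o)|\le K$. Hence Lemma~\ref{lm:fix} applies.
\end{proof}

\subsection{Geometric Drift}
We can now prove the converse of \eqref{eq:lin}.

\begin{theorem}\label{th:geo}
Under Assumption~\ref{as:count} the following are equivalent.

(i) There are $\gamma\in(0,1)$, $C<\infty$ and a function $W$ with $w\le W\le Cw$ such that $\cS(W)\le\gamma W$ outside a finite set.

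(ii) For every $c\in\Cw$ there is $\rho\in\mathbb R$ for which \eqref{eq:lin} holds.

(iii) The set of $c\in\Cw$ for which such a $\rho$ exists is not meager.
\end{theorem}

\begin{proof}
Assume (i). Then $W/(1-\gamma)$ satisfies \eqref{eq:foster}, so $W_o\le C'w$ for some $C'>1$. By \eqref{eq:Wo}, $\cS(W_o)\le(1-1/C')W_o+K$, and therefore $\cS^T(W_o)\le W_o+C'K$. Now (ii) follows from Lemma~\ref{lm:Wo} and \eqref{eq:comp}. By Baire's theorem, (ii) implies (iii).

Assume (iii). Let $A_n$ be the set of $c$ such that $\sup_T\|J_T-T\rho\|_w\le n$ for some $\rho=\rho(c)$. On $A_n$ we have $|\rho(c)-J_T(o)/T|\le nw(o)/T$. Thus $\rho$ is bounded and continuous on $A_n$, and $A_n$ is closed. Some $A_n$ therefore has an interior point $c^0$. Choose $\sigma$ with $\sigma\rho(c^0)\le0$. There is a finite set $F\ne\emptyset$ such that every $c\in\Cw$ that agrees with $c^0$ on $F$ lies in $A_n$ and has $\sigma\rho(c)\le1/4$.

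Fix $k$ and put $\varphi:=V_{F,k}/2$. By Lemma~\ref{lm:real} and \eqref{eq:V}, there is such a $c$ with
\[
 \cF_c^\sigma(\varphi)\ge w+\cS(\varphi)-\tfrac18\ge\varphi+\tfrac12w-\tfrac18\ge\varphi+\tfrac38
 \quad\text{outside }F.
\]
For this cost let $D_T:=\sigma(J_T-T\rho)-\varphi$ and $b_T:=\inf D_T$. The number $b_0=-\max\varphi$ is finite. Outside $F$, monotonicity gives $D_{T+1}\ge b_T+\frac38-\frac14$. On $F$ we have $\varphi=0$, so $D_{T+1}\ge-B$ with $B:=n\max_Fw$. Hence
\[
 b_{T+1}\ge\min\{b_T+\tfrac18,\,-B\}.
\]
For large $T$ this yields $b_T\ge-B$, and so $\varphi\le nw+B$. Letting $k\to\infty$ we get $W_F\le2(nw+B)$. The function $W:=W_F+\max_Fw$ then satisfies $w\le W\le Cw$ for some $C>1$. Outside $F$ we have $\cS(W)=W-w\le(1-1/C)W$.
\end{proof}

{\em Remark.} Condition (i) implies the Lyapunov inequality \eqref{eq:L}. If $w$ has finite sublevel sets, then (i) says exactly that \eqref{eq:L} holds for some $W$ comparable to $w$.

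\subsection{Foster's Criterion}
To treat the convergence of $J_T/T$, we need costs near which $\cR_x$ is almost linear on a large ball. The argument is a large-scale version of Fitzpatrick's \cite{Fit} observation that a maximal directional derivative forces differentiability. Norms on $\mathbb R^{N(x)}$ are supremum norms.

\begin{lemma}\label{lm:flat}
Let $x\in\X$, $v_0\in\mathbb R^{N(x)}$ and $\eta,r>0$. There are a linear form $p\le\cS_x$ with $p(v_0)\ge\cS_x(v_0)-\eta$ and a vector $u$ with $\cR_x(u)=0$ such that
\[
 |\cR_x(u+v)-p(v)|\le\eta\quad\text{whenever }\|v\|\le r.
\]
\end{lemma}

\begin{proof}
The convex function $\cS_x$ is differentiable at some $z$ with $\|z-v_0\|\le\eta/2$. Its derivative $p$ satisfies $p\le\cS_x$ and $p(z)=\cS_x(z)$, so $p(v_0)\ge\cS_x(v_0)-\eta$. By homogeneity there is $\lambda>0$ such that
\[
 \cS_x(\lambda z+v)\le\lambda\cS_x(z)+p(v)+\eta/4\quad\text{for }\|v\|\le r.
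\]
Since $\cS=\cR^\sharp$, some $u_0$ satisfies $\cR_x(u_0+2\lambda z)\ge\cR_x(u_0)+2\lambda\cS_x(z)-\eta/4$. Put $u_1:=u_0+\lambda z$ and $a:=\cR_x(u_0)+\lambda\cS_x(z)$. For $\|v\|\le r$,
\begin{align*}
 \cR_x(u_1+v)&\le\cR_x(u_0)+\cS_x(\lambda z+v)\le a+p(v)+\eta/4,\\
 \cR_x(u_1+v)&\ge\cR_x(u_0+2\lambda z)-\cS_x(\lambda z-v)\ge a+p(v)-\eta/2 .
\end{align*}
Take $u:=u_1-\cR_x(u_1)$.
\end{proof}

Let $w_\infty:=\sup_{F\text{ finite}}\inf_{x\notin F}w(x)\in[1,\infty]$.

\begin{theorem}\label{th:foster}
Let Assumption~\ref{as:count} hold.

(i) Suppose that \eqref{eq:foster} holds. Then $\cF_c(h)=\rho+h$ is solvable in $\mathbb R\times\mathscr B_{1+W_o}$ for every $c\in\Cw$. For generic $c$, the constant $\rho$ of such a solution is unique and $J_T(x)/T\to\rho$ for all $x$.

(ii) Suppose that \eqref{eq:foster} fails. Then for generic $c\in\Cw$ and all $x$,
\[
 \liminf_{T\to\infty}\frac{J_T(x)}T\le-w_\infty,\qquad
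 \limsup_{T\to\infty}\frac{J_T(x)}T\ge w_\infty .
\]
\end{theorem}

\begin{proof}
(i) Solvability is part of Lemma~\ref{lm:Wo}. Fix an integer $m\ge1$ and a rational $\eta>0$. It suffices to find a dense open set of costs for which every solution with $|h|\le m(1+W_o)$ satisfies
\begin{equation}\label{eq:goal}
 \limsup_{T\to\infty}|J_T(x)/T-\rho|\le(m+4)\eta\quad\text{for all }x.
\end{equation}

Let $F\ni o$ be finite. Put $V:=V_{\{o\},n}$ and $\Delta:=W_o-V\ge0$, with $n$ so large that $F\subset G_n$ and $\Delta\le\eta$ on $\bigcup_{x\in F}N(x)$. For $x\in F$ we have $\cS_x(\Delta)\le\eta$. For $x\notin G_n$ we have $\cS_x(\Delta)\le\cS_x(W_o)\le W_o(x)=\Delta(x)$. For $x\in G_n\setminus F$, take $p_x$ and $u_x$ from Lemma~\ref{lm:flat} with $v_0=V$ and $r=\max_{N(x)}m(1+2W_o)$. By \eqref{eq:V} and \eqref{eq:Wo},
\[
 p_x(\Delta)\le\cS_x(W_o)-\cS_x(V)+\eta\le\Delta(x)+\eta .
\]
Let $O_F$ be the open set of $c\in\Cw$ with $\|c_x-u_x\|<\eta$ for all $x\in G_n\setminus F$. It is nonempty and does not restrict $c$ on $F$. Hence $\bigcup_FO_F$ is dense.

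Let $c\in O_F$, and let $(\rho,h)$ be a solution with $|h|\le m(1+W_o)$. For both signs $\sigma$,
\[
 \sigma\bigl[\cF_c(h+\sigma m\Delta)-h-\rho\bigr]\le m\Delta+(m+4)\eta .
\]
Indeed, the left side is at most $mp_x(\Delta)+4\eta$ at $x\in G_n\setminus F$, and at most $m\cS_x(\Delta)$ elsewhere. Since $|h|\le m\Delta+m(1+\max V)$, iteration gives
\[
 |J_T-T\rho-h|\le m\Delta+m(1+\max V)+(m+4)\eta T .
\]
This proves \eqref{eq:goal}.

(ii) Fix $\sigma$, a number $M\in(0,w_\infty)$, a cost $c^0\in\Cw$ and a finite set $F\ne\emptyset$. We construct $c\in\Cw$, equal to $c^0$ on $F$, and a bounded $\varphi\ge0$ with
\begin{equation}\label{eq:sub}
 \cF^\sigma_c(\varphi)\ge\varphi+M .
\end{equation}
After enlarging $F$, there are $\theta,\eta\in(0,1)$ with $(1-\theta)w\ge M+\eta$ outside $F$. As \eqref{eq:foster} fails, $W_F$ is infinite at some state. By \eqref{eq:arrow} and \eqref{eq:V}, if $x\notin F$, $x\to y$ and $W_F(y)=\infty$, then $W_F(x)=\infty$. Follow a path from $F$ to that state and consider its last point in $F$. This gives $z\in F$ and $y$ with $z\to y$ and $W_F(y)=\infty$.

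Take $\psi$ from Lemma~\ref{lm:psi} for $F$ and $z$. Choose $L$ with $L\psi\ge M+w$ on $F$, and then $n$ with $\epsilon_{zy}\theta V_{F,n}(y)\ge L+M+w(z)$. Put $\varphi:=\theta V_{F,n}+L\psi$. We verify \eqref{eq:sub} in three cases.

At $z$ it follows from \eqref{eq:range}, \eqref{eq:arrow} and $\varphi(z)\le L$. On $F\setminus\{z\}$ it follows from \eqref{eq:range} and $-\cS(-\varphi)\ge2L\psi=\varphi+L\psi$. Outside $F$, subadditivity and \eqref{eq:V} give
\[
 w+\cS(\varphi)\ge w+\theta\cS(V_{F,n})-L\cS(-\psi)\ge(1-\theta)w+\varphi\ge\varphi+M+\eta,
\]
and we choose $c_x$ by Lemma~\ref{lm:real}.

From \eqref{eq:sub} we obtain $\sigma J_T\ge MT-\max\varphi$. So for all $x$, $k$, $\sigma$ and rational $M'<w_\infty$, the open set
\[
 \{c:\ \sigma J_T(x)>M'T\text{ for some }T\ge k\}
\]
is dense. The intersection of these sets has the stated property.
\end{proof}

For $w\equiv1$ we always have $|J_T|\le T$, so the oscillation in (ii) is the largest possible. For weights that tend to infinity we obtain statements about every cost.

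\begin{corollary}
Let Assumption~\ref{as:count} hold, and let $w$ have finite sublevel sets. Then \eqref{eq:foster} holds if and only if $\limsup_TJ_T(o)/T<\infty$ for every $c\in\Cw$. In that case $J_T/T$ converges pointwise to a constant for every $c\in\Cw$ with $\cR_x(c_x)/w(x)\to0$ at infinity.
\end{corollary}

\begin{proof}
If \eqref{eq:foster} fails, use Theorem~\ref{th:foster}(ii) with $w_\infty=\infty$. If it holds, then $\cS^T(W_o)\le W_o+KT$ by \eqref{eq:Wo}, and \eqref{eq:comp} gives $J_T(o)=O(T)$.

For the last claim, let $W'_o$ be the analogue of $W_o$ for the weight $w'(x):=1\vee|\cR_x(c_x)|$. For every $\eta>0$ the function $\eta W_o$ satisfies \eqref{eq:foster} with $w'$ in place of $w$. By Lemma~\ref{lm:Wo}, $W'_o\le\eta W_o+M_\eta$, and hence $\cS^T(W_o')/T\to0$ pointwise. Apply \eqref{eq:comp} to the solution that Lemma~\ref{lm:Wo} gives for $w'$.
\end{proof}

{\em Comparison with linear and coherent models.} If $\cR$ is a transition kernel, then $\cS=\cR$ and the drift conditions above are the classical ones of \cite{MT}. Recurrence was deduced from solvability for a whole family of costs by Cavazos-Cadena \cite{CC} in the risk-neutral case. \c Cavu\c s and Ruszczy\'nski \cite{CR} show that stability of the underlying chain need not keep a coherent total risk finite. There, too, $\cS=\cR$. The theorems above show that for nonconvex maps it is $\cS$ that must be stable.

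\section{Bounded Costs on Queues}\label{sec:queue}

The costs in Section~\ref{sec:count} depend on the transition and may take large values. We now return to the setting of \cite{SSO} and use only bounded functions of the state.

Let $\Omega=[0,1]$ carry Lebesgue measure, and let $\Lambda$ be a law-invariant risk measure on $L^\infty(\Omega)$. It induces a risk map on a Markov chain: apply $\Lambda$ to the value of $v$ at the next state. In the chains below these values are bounded for each current state. The sub-upper module of $\Lambda$ is the coherent risk measure
\[
 \oL(Z):=\sup_{U\in L^\infty,\ \lambda>0}\frac{\Lambda(U+\lambda Z)-\Lambda(U)}{\lambda}.
\]

Fix integers $L\ge1$ and $b\ge0$ and a Borel function $Z:\Omega\to\{-L,\dots,L\}$. For $x\in\mathbb N=\{0,1,\dots\}$ put
\[
 \Phi_x(\omega):=\begin{cases}0&\text{if }x\le b\text{ and }Z(\omega)<0,\\
 (x+Z(\omega))^+&\text{otherwise.}\end{cases}
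\]
The \emph{queue} is the chain on $\mathbb N\times\Omega$ that moves from $(x,\omega)$ to $(\Phi_x(\omega'),\omega')$, with $\omega'$ uniform. For $b=0$ it is a reflected random walk that remembers its last noise variable. The parameter $b$ serves only to secure \eqref{eq:D} in one step.

For a bounded Borel cost $c$ on $\mathbb N\times\Omega$ we have $J_{T+1}(x,\omega)=c(x,\omega)+\cF^T(0)(x)$, where
\[
 \cF(v)(x):=\Lambda\bigl(c(\Phi_x(\cdot),\cdot)+v(\Phi_x)\bigr),\qquad v\in\mathbb R^{\mathbb N}.
\]

\begin{theorem}\label{th:queue}
(i) If $\oL(Z)>0$, there is a bounded cost such that, at every state,
\[
 \liminf_{T\to\infty}J_T/T=0<\limsup_{T\to\infty}J_T/T.
\]

(ii) Suppose that $\oL(Z)\le0$ and that, for some $m>0$,
\begin{equation}\label{eq:two}
 \Lambda(\lambda Z)\vee(-\Lambda(-\lambda Z))\le-m\lambda\quad\text{for all }\lambda>0 .
\end{equation}
Then for every bounded cost there is $\rho$ with $J_T=T\rho+O(\sqrt T)$ at every state. Condition \eqref{eq:two} is automatic if $\oL(Z)<0$.
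\end{theorem}

\begin{proof}
(i) There are $U_0$ and $a_0,\mu>0$ such that $H(\theta):=\Lambda(U_0+\theta Z)$ satisfies $H(a_0)-\mu a_0>H(0)$. Let $\theta_0<a_0$ minimize $H(\theta)-\mu\theta$ on $[0,a_0]$. With $a:=a_0-\theta_0$ and a bounded Borel version of $U:=U_0+\theta_0Z-H(\theta_0)$,
\[
 \Lambda(U)=0,\qquad\Lambda(U+\theta Z)\ge\mu\theta\quad\text{for }0\le\theta\le a .
\]
Put $d(j):=a\min\{2^{j-b},1\}$ and $g(x):=\sum_{0\le j<x}d(j)$. We claim that
\[
 g(\Phi_x)-g(x)\ge d(x)Z .
\]
If $x\le b$ and $Z<0$, this holds because $g(x)\le d(x)$ and $Z\le-1$. Otherwise it follows from the convexity of $g$ and $\Phi_x-x\ge Z$. Hence the operator $\cG(v)(x):=\Lambda(U+v(\Phi_x))$ satisfies
\begin{equation}\label{eq:G}
 \cG(0)=0,\qquad\cG(g)\ge g+\delta,\qquad\delta:=\mu a2^{-b}>0 .
\end{equation}

Choose integers $b+L\le n_1<n_2<\cdots$ with $n_{k+1}/n_k\to\infty$. Let $\varphi:\mathbb Z\to[0,\infty)$ vanish up to $n_1$. On $[n_k,n_{k+1}]$ let it have slope $a$ for odd $k$ and slope $0$ for even $k$. Define the bounded cost
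\[
 c(y,\omega):=U(\omega)+\varphi(y)-\varphi(y-Z(\omega)).
\]
We have $\varphi(\Phi_x-Z)=\varphi(x)$, since the arguments agree if $\Phi_x>0$ and are both at most $n_1$ if $\Phi_x=0$. Therefore $\cF(v)=\cG(v+\varphi)-\varphi$ and $\cF^T(0)=\cG^T(\varphi)-\varphi$. Note that $\cG^T(\varphi)\ge0$.

Fix $x$ and put $T_k:=\lfloor(n_{k+1}-x)/L\rfloor$ for large $k$, so that $n_k=o(T_k)$. The number $\cG^{T_k}(\varphi)(x)$ depends only on the values of $\varphi$ on $[0,n_{k+1}]$. On this interval $\varphi\le an_k$ if $k$ is even, and $\varphi\ge g-an_k$ if $k$ is odd. By \eqref{eq:G},
\[
 \cG^{T_k}(\varphi)(x)\le an_k\quad(k\text{ even}),\qquad
 \cG^{T_k}(\varphi)(x)\ge\delta T_k-an_k\quad(k\text{ odd}).
\]
This proves (i).

(ii) Let $M:=(\sup|c|+1)/m$, $W(0):=0$ and $W(x):=M(x+L)$ for $x>0$. For $x>0$ we have $W(\Phi_x)\le W(x)+MZ$. By \eqref{eq:two}, Lemma~\ref{lm:fix} applies with $o=0$. It gives a solution of $\cF(h)=\rho+h$ with $|h(x)|\le Cx$.

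We use \eqref{eq:comp} with $\cS_x(v):=\oL(v(\Phi_x))$. Fix $T\ge1$ and let $f(x):=\sqrt{T+x^2}$. Since $0\le\Phi_x\le|x+Z|$ and $f''\le T^{-1/2}$,
\[
 f(\Phi_x)\le f(x+Z)\le f(x)+f'(x)Z+\frac{L^2}{2\sqrt T}.
\]
As $f'(x)\ge0$ and $\oL(Z)\le0$, we get $\cS(f)\le f+L^2/(2\sqrt T)$. Hence $\cS^T(|h|)\le C(f+L^2\sqrt T/2)$, which is $O(\sqrt T)$ at each $x$. Finally, the left side of \eqref{eq:two} is at most $\lambda\oL(Z)$.
\end{proof}

{\em Remark.} Data whose slope alternates on ever longer intervals were used by Barles and Souganidis \cite{BS} for counterexamples on the long-time behavior of Hamilton--Jacobi equations. The function $\varphi$ adapts that device.

Call $\Lambda$ \emph{uniformly monotone} if there is $\epsilon\in(0,1]$ with $\Lambda(V)-\Lambda(U)\ge\epsilon\,\mathbb E[V-U]$ for all $V\ge U$.

\begin{corollary}\label{cor:least}
Let $\Lambda$ be law invariant and uniformly monotone. Let $\Gamma$ be a homogeneous law-invariant risk measure with $\Gamma(Z)<\oL(Z)$ for some $Z\in L^\infty$. Then there is a Markov chain with the following properties.

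(a) The risk map induced by $\Lambda$ satisfies Assumption~\ref{as:SSO}, once $\cS$ in \eqref{eq:L} is replaced by the risk map induced by $\Gamma$.

(b) For some bounded state cost, $J_T/T$ has no limit at any state.
\end{corollary}

\begin{proof}
Both $\Gamma$ and $\oL$ are translation invariant, $1$-Lipschitz and homogeneous. After shifting, rounding and rescaling $Z$, we may assume that it is integer valued and that $\Gamma(Z)<0<\oL(Z)$. In particular $0<\mathbb P(Z<0)<1$. Take the queue with this $Z$. Then (b) holds by Theorem~\ref{th:queue}(i).

Since $\Gamma(e^{\theta Z})=1+\theta\Gamma(Z)+O(\theta^2)$, there is $\theta>0$ with $\gamma:=\Gamma(e^{\theta Z})\in(0,1)$. Let $W(x,\omega):=e^{\theta x}$. For every $b$,
\[
 \Gamma(e^{\theta\Phi_x})\le\Gamma(e^{\theta(x+Z)}+1)=\gamma e^{\theta x}+1.
\]
Choose $R>2/(1-\gamma)$ and then $b\ge\theta^{-1}\log R$. From any state with $W\le R$, the queue empties whenever $Z<0$. So \eqref{eq:D} holds with $\alpha=\epsilon\,\mathbb P(Z<0)$ and $\nu(v)=\mathbb E[v(0,\cdot)\mid Z<0]$.
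\end{proof}

\section{Contraction without Minorization}\label{sec:doeb}

We turn to the Doeblin condition. Let $\operatorname{sp}(v):=\max v-\min v$. If a stochastic matrix strictly contracts this seminorm, its powers converge to a matrix with equal rows. Some power then satisfies Assumption~\ref{as:SSO} with $W=0$. We show that this fails for coherent risk maps.

Let $\X$ consist of two blocks $\X_1,\X_2$ of three states each. Write the restriction of $u\in\mathbb R^\X$ to $\X_i$ as
\[
 u|_i=m_i(1,1,1)+y_i(1,-1,0)+s_i(1,1,-2).
\]
Put $\delta:=1/24$ and $q(y,s):=\max_{|t|\le\delta}(2ty-t^2s)\ge0$. Define
\begin{align*}
 A_1&:=m_1+q(y_1,s_1),&B_1&:=\tfrac12(m_1+m_2)+2q\bigl(\tfrac12(y_1-y_2),\,s_1\wedge s_2\bigr),\\
 A_2&:=m_2+q(y_2,s_2),&B_2&:=\tfrac12(m_1+m_2)+2q\bigl(\tfrac12(y_1+y_2),\,s_1\wedge s_2\bigr).
\end{align*}
In these coordinates, let $\cR$ act by
\begin{equation}\label{eq:six}
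 (m_i,y_i,s_i)\longmapsto(A_i\vee B_i,\ \delta y_i,\ \delta^2s_i),\qquad i=1,2 .
\end{equation}

\begin{lemma}\label{lm:contr}
The map $\cR$ is a coherent risk map, and $\operatorname{sp}(\cR(v)-\cR(u))\le\frac34\operatorname{sp}(v-u)$ for all $u,v$.
\end{lemma}

\begin{proof}
Let $x\in\X_i$. Then $\cR_x$ is a maximum of linear forms whose coefficients sum to one. The forms that come from $A_i$ involve only $\X_i$ and are perturbations of $m_i$. Those that come from $B_i$ are perturbations of $(m_1+m_2)/2$; here we use $q(y,s_1\wedge s_2)=q(y,s_1)\vee q(y,s_2)$.

The coefficients of $y_i$ and $s_i$, as linear forms in $u$, have modulus at most $1/2$ and $1/3$. So each coefficient is perturbed by at most $\frac32\delta+\frac43\delta^2\le\frac1{12}$. All forms are thus probability vectors, and $\cR$ is coherent. Moreover, each form gives mass at least $1/12$ to every state of $\X_i$. The forms from $B_i$ do so for all six states.

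For $|t_1|,|t_2|\le\delta$ and $t_\pm:=(t_1\pm t_2)/2$ we have
\[
 \sum_{i=1,2}(2t_iy_i-t_i^2s)=\sum_\pm\bigl(2t_\pm(y_1\pm y_2)-2t_\pm^2s\bigr).
\]
Take $s=s_1\wedge s_2$. As $q$ is nonincreasing in $s$, we obtain $A_1+A_2\le B_1+B_2$. So at every point, $B_i\ge A_i$ for at least one $i$. Consequently any two states $x,z$ admit maximizing forms $p,p'$ that both give mass at least $1/12$ to three common states. For these, $(p-p')(f)\le\frac34\operatorname{sp}(f)$ for all $f$.

Along the segment $u+t(v-u)$, the convex functions $\cR_x$ and $\cR_z$ are differentiable at almost every $t$. There the derivative is the value of any maximizing form at $v-u$. Integration over $t\in[0,1]$ gives the claim.
\end{proof}

\begin{theorem}\label{th:six}
Let $\cR$ be the coherent strict contraction \eqref{eq:six}. Let $\cT:=\sum_{k\ge1}a_k\cR^k$, where $a_k\ge0$ and $\sum_ka_k=1$. There are no $x_1\in\X_1$, $x_2\in\X_2$, $\alpha>0$ and risk measure $\nu$ such that
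\begin{equation}\label{eq:min}
 \cT_{x_i}(v)-\cT_{x_i}(u)\ge\alpha(\nu(v)-\nu(u))\quad\text{for all }v\ge u\text{ and }i=1,2 .
\end{equation}
In particular, $\cT$ does not satisfy Assumption~\ref{as:SSO} for any choice of $W$, $\nu$ and the constants.
\end{theorem}

\begin{proof}
Let $G$ be the map $(m,y,s)\mapsto(m+q(y,s),\delta y,\delta^2s)$ on one block. By the proof of Lemma~\ref{lm:contr} it is a risk map. Since $\cR(u)|_i\ge G(u|_i)$, we have
\begin{equation}\label{eq:auto}
 \cR^k(u)|_i\ge G^k(u|_i)\quad\text{for all }u\text{ and }k .
\end{equation}
For $n\ge0$ define five vectors $u_n^0,\dots,u_n^4$ by $y_i=\sigma_i\delta^{-n}$, $s_i=\delta^{-2n}$ and the table
\[
 \begin{array}{c|rrrrr}
 j&0&1&2&3&4\\\hline
 (\sigma_1,m_1)&(+,0)&(+,0)&(-,-4)&(-,-4)&(+,-8)\\
 (\sigma_2,m_2)&(+,2)&(-,-2)&(-,-2)&(+,-6)&(+,-6)
 \end{array}
\]
Consecutive vectors agree on one block, and $u_n^4=u_n^0-8$.

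In each column $m_2-m_1=2\sigma_1\sigma_2$. For $n\ge1$ we have $q(\pm\delta^{-n},\delta^{-2n})=1$ and $q(0,\delta^{-2n})=0$. Hence $A_i=B_i=m_i+1$ at $u_n^j$ for both $i$, and $\cR(u_n^j)=u_{n-1}^j+1$. So \eqref{eq:auto} is an equality for $u=u_n^j$ and $k\le n$. For $k>n$, both of its sides are within $\max|u_0^j|\le10$ of the constant $n$.

Suppose that \eqref{eq:min} holds, and put $\tau_n:=\sum_{k>n}a_k$. Let $u,u'$ be consecutive vectors of level $n$, which agree on $\X_i$. Then $u\wedge u'$ agrees with them on $\X_i$ too. By \eqref{eq:auto},
\[
 \cR^k_{x_i}(u)-\cR^k_{x_i}(u\wedge u')\le\cR^k_{x_i}(u)-G^k(u|_i)(x_i)\le20\cdot\mathbf 1_{\{k>n\}} .
\]
Thus $0\le\nu(u)-\nu(u\wedge u')\le20\tau_n/\alpha$, and the same holds for $u'$. Hence $|\nu(u)-\nu(u')|\le20\tau_n/\alpha$. Summing over the four steps, we find
\[
 8=\nu(u_n^0)-\nu(u_n^4)\le80\tau_n/\alpha .
\]
This is false for large $n$.

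Finally, suppose that $\cT$ satisfies \eqref{eq:L}, so that $\cT(W)\le\gamma W+K$. Since $q\ge0$, the map $\cR$ does not decrease the block means $m_i$, and neither does $\cT$. Therefore $m_i(W)\le K/(1-\gamma)$ for both $i$. The set $\{W\le R\}$ then meets both blocks, and \eqref{eq:D} would imply \eqref{eq:min}.
\end{proof}

{\em Comparison with oscillation contraction.} By Lemma~\ref{lm:contr} and Banach's theorem, the Poisson equation for \eqref{eq:six} has, for every state cost, a solution that is unique up to a constant. Value iteration converges to it geometrically in the span seminorm. The three-state kernel in \cite[Remark~4.5]{ZZ} also contracts without a one-step minorization, but its square is strictly positive. In Theorem~\ref{th:six} the gap persists under iteration and random sampling of time, and for nonlinear minorants. We do not know whether six states are needed.

\section{One Example with Probability Weighting}\label{sec:ex}

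Consider the inverse-S weighting function
\[
 \kappa(t):=\frac{\sqrt t}{\sqrt t+\sqrt{1-t}}
\]
from Karmarkar's family \cite{Kar}. Its Choquet integral is $\Lambda(U):=\int_0^1U^*(t)\kappa'(t)\,dt$, where $U^*$ is the decreasing rearrangement of $U$. With $\tau=2\sqrt{t(1-t)}$ we have $\kappa'(t)=1/(\tau+\tau^2)\ge1/2$. This function is symmetric about $1/2$ and decreasing on $(0,1/2]$. Hence $\Lambda$ is homogeneous and uniformly monotone, and $\Lambda(-U)=-\Lambda(U)$.

Take the queue with $Z=1$ on an event $E$ of probability $p\in(0,1/2)$ and $Z=-1$ otherwise. Let $P$ be its kernel and $\cR$ the risk map induced by $\Lambda$.

\begin{proposition}
(a) There are $\theta>0$ and $\gamma\in(0,1)$ such that $W=e^{\theta x}$ satisfies, for every $b$,
\[
 P(W)\vee\cR(W)\vee(-\cR(-W))\le\gamma W+1 .
\]
For any given $R$, condition \eqref{eq:D} holds if $b$ is large enough.

(b) For every $b$, the ratio $J_T/T$ converges for all bounded costs if and only if $p\le1/5$.

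(c) Let $p>1/5$. For every $b$ there is a cost with values in $\{-1,0,1\}$ whose Poisson equation has a solution $h\in\mathscr B_W$ for every $\rho$ in a neighborhood of $0$.
\end{proposition}

\begin{proof}
(a) We have $\Lambda(Z)=2\kappa(p)-1<0$ and $\mathbb EZ<0$. Apply the second paragraph of the proof of Corollary~\ref{cor:least} with $\Gamma=\Lambda\vee\mathbb E$, and note that $-\cR(-W)=\cR(W)$.

(b) For any $U$ and $\lambda>0$, the function $(U+\lambda\mathbf 1_E)^*-U^*$ takes values in $[0,\lambda]$ and has integral $\lambda p$. By the shape of $\kappa'$, it follows that $\oL(\mathbf 1_E)\le2\kappa(p/2)$. Now let $U$ be $1$ on one half of $E$, $-1$ on the other half, and $0$ outside $E$. Adding $\lambda\mathbf 1_E$ with $\lambda\le1$ preserves the order of the three outcomes, so the bound is attained. Hence
\[
 \oL(Z)=4\kappa(p/2)-1 .
\]
Since $\kappa(1/10)=1/4$, this is positive exactly when $p>1/5$. Condition \eqref{eq:two} holds with $m=1-2\kappa(p)$, so Theorem~\ref{th:queue} applies.

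(c) Take $c(x,\omega):=U(\omega)$ with the $U$ of part (b), and put $\beta:=2\kappa(p/2)>1/2$. Let $x':=x-1$ for $x>b$, and $x':=0$ otherwise. If $|v(x+1)-v(x')|\le1$, then
\[
 \Lambda(U+v(\Phi_x))=\beta v(x+1)+(1-\beta)v(x').
\]
Define $f$ by $f(0)=0$ and $\beta f(x+1)+(1-\beta)f(x')=f(x)+1$. For $x>b$ its increments $d(x):=f(x+1)-f(x)$ satisfy $\beta d(x)=(1-\beta)d(x-1)+1$. They are bounded because $\beta>1/2$. So for all small $|\rho|$, the function $h(x,\omega):=U(\omega)+\rho f(x)$ has at most linear growth and solves $c+\cR(h)=\rho+h$.
\end{proof}

{\em Remark.} Part (a) contains the two-sided drift condition (A1a) of \cite{SOS}. Together with the Doeblin condition, it therefore guarantees neither the convergence of $J_T/T$ nor the uniqueness of $\rho$. The cost in (c) shows why. A fair side bet on each arrival makes arrivals both the best and the worst outcomes, and the agent overweights both.

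The same happens for the weighting $\kappa(t)=t^a/(t^a+(1-t)^a)^{1/a}$ with the value $a=0.69$ estimated for losses in \cite{TK}. At $p=0.4$ we have $\kappa(0.4)\approx0.39$ and $1-\kappa(0.6)\approx0.48$, so \eqref{eq:two} holds. Splitting $E$ into parts of probability $0.15$ and $0.25$ gives
\[
 \oL(\mathbf 1_E)\ge\kappa(0.15)+1-\kappa(0.75)\approx0.59 .
\]
Thus $\oL(Z)>0$, and Theorem~\ref{th:queue}(i) again gives a bounded cost for which $J_T/T$ diverges.

\end{document}
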